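\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dis}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sweep}{\textsf{Sweep}}

\title{Tolerant Testing of Image Convexity in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the distance from a black-and-white image to the nearest convex image can be approximated within additive error $\eps$ from $O(\eps^{-2})$ uniformly random pixels in time $\tO(\eps^{-14/5})$. The number of samples is optimal. Berman, Murzabulatov, and Raskhodnikova, who introduced the problem, obtained time $O(\eps^{-8})$. Eden, Glinskih, and Raskhodnikova reduced it to $\tO(\eps^{-5})$, using $\tO(\eps^{-5/2})$ samples. On an image at distance $d$ from convexity, our running time is $\tO(\eps^{-2}+d\,\eps^{-14/5})$, which is nearly linear in the number of samples when $d\le\eps^{4/5}$. We get the same bounds for proper agnostic learning of convex sets under the uniform distribution on a square.

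The main step is to compress the sample so that a dynamic program over convex polygons with a given starting point runs in time $\tO(\eps^{-9/5})$, less than the time needed to read the sample. The compression rests on an almost-orthogonality estimate: inside all but a few thin parallelograms, the error of a polygon is nearly a linear function of its boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A picture of a convex object is rarely a convex set of pixels, because some pixels are corrupted. It is therefore more useful to measure how far an image is from convex than to decide whether it is convex. Property testing of images was introduced by Raskhodnikova~\cite{Ras03}. Tolerant testing and distance approximation, which allow for such noise, are due to Parnas, Ron, and Rubinfeld~\cite{PRR06}.

Berman, Murzabulatov, and Raskhodnikova~\cite{BMR} proved that the distance of an $n\times n$ image to convexity can be approximated at a cost independent of $n$. For $\eps>n^{-1/6}$, their main theorem gives additive error $\eps$ with $O(\eps^{-2}\log\frac1\eps)$ random pixels and time $O(\eps^{-8})$. They observed that $\Omega(\eps^{-2})$ pixels are necessary and asked for a faster algorithm. Eden, Glinskih, and Raskhodnikova~\cite{EGR} achieved time $\tO(\eps^{-5})$ with $\tO(\eps^{-5/2})$ samples, and asked whether speed has to be paid for with extra samples.

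\subparagraph{Our results.}
We give an algorithm with sample complexity $O(\eps^{-2})$ and running time $\tO(\eps^{-14/5})$ (Theorem~\ref{thm:main}); see Table~\ref{table:results}. It works for all $\eps\ge C/n$, where $C$ is a constant. Below that threshold, $\eps^{-2}$ is already of the order of the number of pixels. The algorithm is faster on images that are close to convex. As a consequence, distance at most $\eps_1$ can be distinguished from distance at least $1.01\eps_1$ in time $\tO(\eps_1^{-2})$. The algorithm also finds a nearly closest convex polygon, so it is a proper agnostic learner.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Algorithm & Sample complexity & Running time\\
\hline
Berman et al.~\cite{BMR} & $O(\eps^{-2}\log\frac1\eps)$ & $O(\eps^{-8})$\\
Eden et al.~\cite{EGR} & $\tO(\eps^{-5/2})$ & $\tO(\eps^{-5})$\\
\hline
This paper, all images & $O(\eps^{-2})$ & $\tO(\eps^{-14/5})$\\
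This paper, images at distance $d$ & $O(\eps^{-2})$ & $\tO(\eps^{-2}+d\,\eps^{-14/5})$\\
\hline
\end{tabular}
\caption{Approximating the distance to convexity within $\eps$ from uniformly random pixels.}
\label{table:results}
\end{table}

If black pixels have weight $+1$ and white pixels have weight $-1$, the task is to find a convex set of nearly maximum weight. A dynamic program that traces the boundary must return to the point where it started. We try about $1/\eps$ starting points, so to get below $\eps^{-3}$, each run must cost less than $\eps^{-2}$. Three ideas make this possible.

First, we cover the plane by parallelograms of all shapes and slopes. Call one \emph{rough} if averaging the weights across it noticeably changes the weight of some convex subset. The test functions that detect roughness are almost orthogonal, so few parallelograms are rough, whatever the image is. We subdivide a boundary arc only while its parallelogram is rough.

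Second, in the other parallelograms the weight is nearly linear in the arc, so two kinks per arc suffice. If the kinks lie on a coarse grid, then all pairs of $R$ possible endpoints can be handled together in time $\tO(R)$.

Third, moving the kinks to this grid changes the area by much more than $\eps$, but it barely decreases the weight of a nearly optimal polygon. If it did, the opposite move would produce a polygon better than the optimum.

\subparagraph{Comparison to other related work.}
The recursive cutting of a boundary at reference directions and reference points comes from~\cite{BMR}. Random points serve as candidate vertices in~\cite{EGR}. Fixing a vertex and running a dynamic program around the polygon is classical; see, e.g.,~\cite{EORW92}. Multiscale families of thin parallelograms were used for detecting curves and shapes by Arias-Castro, Donoho, and Huo~\cite{ADH05,ADH06}. Lemma~\ref{lem:oracle} is a version of the fast approximate Radon transform~\cite{Brady98,BD99}. Lemma~\ref{lem:energy} is a discrete relative of the $L^2$ smoothing property of the Radon transform, and its proof counts overlaps of tubes in the manner of C\'ordoba~\cite{Cor77}. That $O(\eps^{-2})$ samples suffice when time is unlimited follows from classical entropy bounds for convex sets~\cite{Dud74,Bro76}. Our contribution is the running time.

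For half-planes, time $\tO(\eps^{-2})$ is known~\cite{MP21}. Chi~\cite{Chi} recently gave subcubic algorithms for finding a largest subset of points in convex position. Closing the polygon is an obstacle there too, but the objective counts vertices rather than the weight enclosed.

\subparagraph{Open questions.}
We do not know whether time $\tO(\eps^{-2})$ is achievable on all images, and we prove no lower bound beyond the sample complexity. Our exponent is the sum of $1$, for the starting points, and $9/5$, for one run. Either might be improvable.

\subparagraph{Organization.}
Section~\ref{sec:defs} contains definitions and standard tools. Section~\ref{sec:anchor} solves the optimization problem for a given starting point. Section~\ref{sec:main} derives the distance approximation algorithm and ends with corollaries on testing and learning.

\section{Definitions and Notation}\label{sec:defs}

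Logarithms are base 2, and powers of 2 may have negative exponents. The notation $\tO(\cdot)$ hides a fixed power of the logarithm of the inverse accuracy parameter. For a function $w$ and a region $D$, we write $w(D)=\int_D w$. A convex polygon may be a segment, a point, or empty. Arithmetic operations have unit cost; we never pack data into long numbers.

\subparagraph{Images and distance.}
An image is an $n\times n$ binary matrix $M$, with 1 for black. It is \emph{convex} if every pixel in the convex hull of its black pixels is black. Let $\dis(M,M')$ be the fraction of pixels on which $M$ and $M'$ differ, and let $d_M$ be the minimum of $\dis(M,M')$ over convex $M'$.

\subparagraph{Computational tasks.}
An \emph{$\eps$-additive distance approximation algorithm} outputs a number within $\eps$ of $d_M$. An \emph{$(\eps_1,\eps_2)$-tolerant tester} accepts if $d_M\le\eps_1$ and rejects if $d_M\ge\eps_2$. A \emph{proper agnostic learner} outputs a convex hypothesis whose error is within $\eps$ of the smallest possible. Each must succeed with probability at least $2/3$. An algorithm is \emph{uniform} if it sees only independent uniformly random pixels and their colors.

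\subparagraph{Standard tools.}
We often use that the boundary of a convex set meets $O(k)$ cells of a $k\times k$ grid. We also need three known facts.

\begin{fact}\label{fact:envelope}
Consider $N$ items, each with $O(1)$ real keys and an affine function $\R\to\R$. After $N\log^{O(1)}N$ preprocessing time, the following query takes time $\log^{O(1)}N$: given an interval for each key and a number $\beta$, among the items whose keys lie in these intervals find one whose function is largest at $\beta$.
\end{fact}

To obtain this, build a multilevel range tree on the keys and store the upper envelope of the functions of each canonical subset; see, e.g.,~\cite{BCKO}.

\begin{fact}[Haussler and Welzl~\cite{HW87}]\label{fact:net}
With probability at least $1-\beta$, a sample of $O(\frac1\tau\log\frac1{\tau\beta})$ uniform points of $[-1,2]^2$ meets every convex subset of $[-1,2]^2$ of area at least $\tau$.
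\end{fact}

This is the $\eps$-net theorem for triangles, since a convex set contains a triangle with a fifth of its area.

A \emph{bracket} of size $\gamma$ is the set of functions between two functions at $L^2$ distance at most $\gamma$.

\begin{fact}[{\cite[Corollary 2.7.9 and Theorem 2.14.2]{VW96}}]\label{fact:entropy}
Under the uniform distribution, the indicators of compact convex subsets of $[0,1]^2$ can be covered by $2^{O(1/\gamma)}$ brackets of size $\gamma$, for every $\gamma\in(0,1)$. For any class of $[-1,1]$-valued functions with such covers, the largest deviation between a mean and its empirical value on $s$ independent samples has expectation $O(s^{-1/2})$.
\end{fact}

\section{Finding a Heavy Convex Polygon with a Given Anchor}\label{sec:anchor}

In this section, $\delta$ is a sufficiently small power of 2 and $\Lambda=\log\frac1\delta$. We are given a weight function $w:\R^2\to[-1,1]$ that vanishes outside $[0,1]^2$ and is constant on each cell of the grid of side $\delta$. Let $\OPT$ be the supremum of $w(K)$ over convex sets $K$. A polygon is \emph{anchored} at $z_0$ if $z_0$ is a point of the polygon that minimizes $x+y$.

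\begin{theorem}\label{thm:anchor}
There is a randomized preprocessing of $w$ in time $\tO(\delta^{-2})$ after which, with probability at least $0.99$, the following holds for all $z_0\in[0,1]^2$. Subroutine $\Sweep(z_0)$ runs in time $\tO(\delta^{-9/5})$ and returns a convex polygon $P$ and a number $v\le w(P)$ such that
\[
\OPT-v\le 5\bigl(\OPT-w(K)\bigr)+\tO(\delta)
\]
for every convex polygon $K\subseteq[0,1]^2$ anchored at $z_0$.
\end{theorem}

We first define the objects that \Sweep\ works with. For $i=0,1,2,3$, \emph{frame $i$} is the standard coordinate system rotated counterclockwise by $i\pi/2$ about $(\frac12,\frac12)$. All definitions are made in each frame separately.

\begin{definition}[Arcs and tours]
Let $-1\le\phi<\phi'\le1$. A \emph{$[\phi,\phi']$-arc} is the graph of a convex piecewise linear function $g:[p,q]\to\R$ with slopes in $[\phi,\phi']$. Its \emph{length} is $q-p$, which may be 0. Its \emph{score} $\sigma(g)$ is the weight of $\{(x,y):p\le x\le q,\ y\ge g(x)\}$.

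A \emph{tour} from $z_0$ consists of points $z_1,z_2,z_3$ and $z_4=z_0$ and, for each $i\le3$, a path of arcs in frame $i$ from $z_i$ to $z_{i+1}$ whose slope intervals partition $[-1,1]$ in increasing order.
\end{definition}

The edge directions of a tour rotate monotonically through one turn, so the tour bounds a convex polygon $P$ anchored at $z_0$. Let $\Omega_i(x,y)$ be the weight of the quadrant $(-\infty,x]\times[y,\infty)$ in frame $i$. It can be computed in constant time from prefix sums. We have
\begin{equation}\label{eq:green}
w(P)=w(\R^2)+\sum_{\text{arcs }g}\sigma(g)-\sum_{i=0}^3\Omega_i(z_{i+1}).
\end{equation}
Indeed, by approximation it suffices to check this for smooth $w$. The score in frame $i$ is the integral of the form $\omega_i=(\int_y^\infty w(x,t)\,dt)\,dx$, written in that frame. Now \eqref{eq:green} follows from $w(P)=\oint\omega_0$, $\omega_i-\omega_{i+1}=d\Omega_i$, and $\sum_i\Omega_i\equiv w(\R^2)$. In particular, replacing an arc by another with the same endpoints and slope interval yields a tour, and changes the weight by the difference of the scores.

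Let $\vartheta=\phi'-\phi$. The $[\phi,\phi']$-arcs from $z=(p,y)$ to $z'=(q,y')$ are exactly the functions
\[
g(x)=y+\phi(x-p)+\vartheta\int\max(x-\xi,0)\,d\mu(\xi),
\]
where $\mu$ is a finitely supported probability measure on $[p,q]$ whose mean is
\begin{equation}\label{eq:mean}
\alpha-\alpha',\qquad\text{for }\ \alpha=\alpha(z)=\frac{y-\phi p}{\vartheta}\ \text{ and }\ \alpha'=\alpha'(z')=\frac{y'-\phi'q}{\vartheta}.
\end{equation}
The condition on the mean just says that $g(q)=y'$. We call $\mu$ the \emph{kink measure} of the arc, and its atoms \emph{kinks}.

\begin{definition}[Boxes]
A \emph{type} is a pair $(\ell,\theta)$ of powers of 2 with $\delta\le\ell\le1$ and $\delta\le\theta\le2$. Let $[\phi,\phi+\theta]$ be an interval obtained from $[-1,1]$ by repeated bisection. For integers $i,j$, use the \emph{local coordinates}
\[
\Bigl(\frac x\ell-i,\ \frac{y-\phi x}{\theta\ell}-j\Bigr).
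\]
The set $[0,1]^2$ in local coordinates is a \emph{tile}. If the tile meets the square $[-1,2]^2$ of the original plane, then the set $B=[-1,4]^2$ in local coordinates is a \emph{box} with this tile, type, and slope interval. We put $a_B=\theta\ell^2$, so that $B$ has area $25a_B$. The \emph{budget} of $B$ is $\tau_B=\delta\max(\ell,\theta)$.
\end{definition}

There are $O(\Lambda^2)$ types and $O(1/(\theta^2\ell^2))$ boxes of type $(\ell,\theta)$. An arc with slopes in the slope interval of $B$ is nondecreasing in local coordinates. Hence it lies in $B$ whenever its endpoints do.

\begin{definition}[Roughness]\label{def:rough}
Let $\bar w_B(x)$ be the average of $w$ on the vertical section of $B$ at $x$, and let $u_B(x,y)=w(x,y)-\bar w_B(x)$. Dividing both sides of $B$ into $2^j$ equal parts gives its $4^j$ \emph{cells of level $j$}. Let $e_j(B)$ be the sum of the $2^j$ largest values of $|u_B(Q)|$ over these cells $Q$, and let
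\[
e(B)=\sum_{j=1}^{J}e_j(B),\qquad\text{where } 2^J=\max(1,a_B/\tau_B).
\]
The preprocessing computes an estimate $\hat e(B)$ within $\Lambda^3\tau_B$ of $e(B)$, with $\hat e(B)=0$ if $J=0$. The box is \emph{rough} if $\hat e(B)>2\Lambda^3\tau_B$ or its type is $(1,2)$.
\end{definition}

A rough box has $a_B>\tau_B$, and therefore $\theta\ell>\delta$.

\begin{definition}[Transitions]\label{def:transition}
Let $B$ be a rough box of type $(\ell,\theta)$, and let $\lambda_B$ be the largest power of 2 with $\theta\lambda_B^2\le\tau_B$. A \emph{child} of $B$ is a box $B'$ of type $(\ell',\theta')$, with $\lambda_B\le\ell'\le\ell$ and $\theta'=\theta/2$, whose tile meets $B$ and whose slope interval $[\phi_0,\phi_1]$ is a half of that of $B$. The child is \emph{terminal} if it is not rough or $\ell'=\lambda_B$.

A \emph{transition} consists of a rough box $B$, a terminal child $B'$, and an interval $[\phi,\phi']$. This interval is either $[\phi_0,\phi_1]$, or one of the two parts into which $[\phi_0,\phi_1]$ is split by a point $\phi_0+2^{-k}\theta'$ or $\phi_1-2^{-k}\theta'$, where $k\ge1$ and $2^{-k}a_{B'}\ge\tau_B$. The transition has \emph{budget} $\tau=\tau_B$, \emph{size} $R=\lceil a_{B'}/\tau\rceil$, and \emph{width} $\vartheta=\phi'-\phi$. Its \emph{spacing} $\eta$ is the largest power of 2 with $\vartheta\eta^2\le\tau$.
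\end{definition}

Every transition satisfies $\vartheta\ell'^2\ge\tau/8$. Thus $R=O(a_{B'}/\tau)$ and $\eta=O(\ell')$.

\begin{definition}[Reference points, arcs, and tours]\label{def:reference}
Draw a sequence of independent uniform points of $[-1,2]^2$. For each power of two $\tau\in[\delta^2,2\delta]$, let $Z_\tau$ consist of the first $\Theta(\Lambda/\tau)$ of them and the anchor $z_0$.

A \emph{reference arc} of a transition is a $[\phi,\phi']$-arc with endpoints in $Z_\tau\cap B'$ that has either one kink, or two kinks that are multiples of $\eta$ and have mass at least $1/8$ each. A \emph{reference tour} is a tour in which each arc is a reference arc of a specified transition. Its \emph{total budget} is the sum of the budgets of these transitions.
\end{definition}

The set $Z_\tau$ grows as $\tau$ decreases. By Fact~\ref{fact:net}, the Chernoff bound, and a union bound, the following hold for all $\tau$ with probability at least $0.99$:
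\begin{itemize}
\item[(N1)] every convex subset of $[-1,2]^2$ that avoids $Z_\tau$ has area at most $\tau$;
\item[(N2)] every box $B'$ contains $\tO(1+a_{B'}/\tau)$ points of $Z_\tau$.
\end{itemize}
We assume both from now on.

\begin{algo}[Subroutine $\Sweep(z_0)$]\label{alg:sweep}
Maintain values $U_i(\phi,z)$ in a dictionary, with default $-\infty$.
\begin{enumerate}
\item Set $U_0(-1,z_0)=w(\R^2)$.
\item For $i=0,1,2,3$:
\begin{enumerate}
\item Go through the transitions of frame $i$ in increasing order of $\phi$. For each, apply Lemma~\ref{lem:transition} to $U=U_i(\phi,\cdot)$, obtaining $U'$. For all $z'\in Z_\tau\cap B'$, replace $U_i(\phi',z')$ by $U'(z')$ if the latter is larger.
\item For each $z$ with $U_i(1,z)>-\infty$, set $U_{i+1}(-1,z)=U_i(1,z)-\Omega_i(z)$.
\end{enumerate}
\item If $v=U_4(-1,z_0)$ is positive, return $v$ and the polygon obtained by tracing back the arcs. Otherwise, return $v=0$ and the empty polygon.
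\end{enumerate}
\end{algo}

Section~\ref{sec:count} shows that the sizes of all transitions sum to $\tO(\delta^{-9/5})$. Section~\ref{sec:transition} shows how to process a transition in time nearly linear in its size. Section~\ref{sec:existence} shows that reference tours suffice and completes the proof of Theorem~\ref{thm:anchor}.

\subsection{Counting rough boxes}\label{sec:count}

\begin{lemma}\label{lem:oracle}
After $\tO(\delta^{-2})$ preprocessing time, the score of a segment with slope in $[-1,1]$ and horizontal length $t$ can be computed within $O(\delta t\Lambda)$ in time $\tO(1)$.
\end{lemma}

\begin{proof}
A segment within one column of the $\delta$-grid meets $O(1)$ cells, so prefix sums give its exact score. For each dyadic interval $I\subseteq[0,1]$ with $|I|\ge\delta$, tabulate the segments over $I$ that meet the unit square, have slope in $[-1,1]$, and have endpoint heights in $\delta\mathbb Z$. There are $O(\delta^{-2})$ of them for each value of $|I|$. A segment above the square has score 0, and one below it has score $w(I\times\R)$.

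Rounding the endpoint heights of a segment over $I$ down to $\delta\mathbb Z$ keeps its slope in $[-1,1]$ and changes its score by at most $\delta|I|$. Compute each entry as the sum of the entries of its two rounded halves. By induction, the error is $O(\delta|I|\Lambda)$. A query segment splits into $O(\Lambda)$ dyadic pieces and at most two pieces within single columns.
\end{proof}

The next lemma explains the definition of roughness.

\begin{lemma}\label{lem:flat}
For every transition and every convex set $D\subseteq B'$,
\[
w(D)=\iint_D\bar w_{B'}(x)\,dx\,dy\pm O(\Lambda^3\tau).
\]
\end{lemma}

\begin{proof}
We must bound $|u_{B'}(D)|$, and $|u_{B'}|\le2$. If $\ell'=\lambda_B$, then $B'$ has area $O(\tau)$ and we are done. Otherwise $B'$ is not rough, so $e(B')\le3\Lambda^3\tau_{B'}\le3\Lambda^3\tau$.

Consider the maximal cells of $B'$ of level at most $J$ that are contained in $D$. The cell of level 0 has $u_{B'}(B')=0$. A maximal cell of level $j\ge1$ lies in a cell of level $j-1$ that meets the boundary of $D$. So there are $O(2^j)$ of them, and they contribute $O(e_j(B'))$. The rest of $D$ is covered by $O(2^J)$ cells of level $J$, whose total area is $O(2^{-J}a_{B'})=O(\tau)$.
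\end{proof}

Boxes of one type cover each point about $1/\theta$ times. The next bound loses only logarithmic factors to this overlap, and it is the source of our speedup.

\begin{lemma}\label{lem:energy}
For each type $(\ell,\theta)$, the sum of $e(B)^2$ over all boxes of this type is $O(\theta\ell^2\Lambda^3)$.
\end{lemma}

\begin{proof}
Split the boxes into 25 classes according to the indices of their tiles modulo 5. Within a class, boxes with the same slope have disjoint interiors, and any two boxes have equal or interior-disjoint projections to the $x$-axis. Fix a class and a level $j$. Cells of level $j$ have horizontal length $t=5\ell2^{-j}$ and vertical height $h=\theta t$. Fix the projection $I$ of one of them, and consider all level-$j$ cells of the class that project onto $I$.

For such a cell $Q$ of a box $B$ with slope interval $[\phi,\phi+\theta]$, let
\[
\chi_Q=\mathbf 1_Q-2^{-j}\,\mathbf 1_{B\cap(I\times\R)}.
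\]
Then $u_B(Q)=\langle w,\chi_Q\rangle$. We can write $\chi_Q(x,y)=\mathbf 1_I(x)\kappa_Q(y-\phi x)$, where $\int\kappa_Q=0$ and $\int|\kappa_Q|\le2h$. The function $\kappa_Q$ is supported on the range $S_B$ of $y-\phi x$ on $B$, an interval of length $2^jh$.

We bound $\sum_{Q'}|\langle\chi_Q,\chi_{Q'}\rangle|$. The cells $Q'$ with the same slope as $Q$ satisfy $\sum|\chi_{Q'}|\le2$ almost everywhere, so they contribute at most $4th$. Now let $Q'$ belong to a box $B''$ of slope $\phi+k\theta$, where $k\ne0$. Substituting $s=y-\phi x$ and $s'=y-(\phi+k\theta)x$ gives
\[
\langle\chi_Q,\chi_{Q'}\rangle=\frac1{|k|\theta}\iint_{s-s'\in k\theta I}\kappa_Q(s)\,\kappa_{Q'}(s')\,ds\,ds'.
\]
This is at most $4h^2/(|k|\theta)=4th/|k|$ in absolute value. Moreover, since $\int\kappa_Q=0$, it vanishes unless one of the two lines bounding the strip $\{s-s'\in k\theta I\}$ meets $S_B\times S_{B''}$. For fixed $k$, this happens for $O(1)$ boxes $B''$, and hence for $O(2^j)$ cells $Q'$. Summing over $|k|\le2/\theta$,
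\[
\sum_{Q'}|\langle\chi_Q,\chi_{Q'}\rangle|=O(2^jth\Lambda)=O(2^{-j}\theta\ell^2\Lambda).
\]
The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. Therefore
\[
\sum_Q\langle w,\chi_Q\rangle^2\le O(2^{-j}\theta\ell^2\Lambda)\int_{I\times\R}w^2.
\]
Sum this over all $I$ and all classes, using $\int w^2\le1$. By the Cauchy--Schwarz inequality, $e_j(B)^2\le2^j\sum_Qu_B(Q)^2$, so $\sum_Be_j(B)^2=O(\theta\ell^2\Lambda)$. A second application of the same inequality, over the $O(\Lambda)$ levels, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:size}
The sizes of all transitions sum to $\tO(\delta^{-9/5})$. The transitions and their point sets $Z_\tau\cap B'$, without the anchor, can be computed in time $\tO(\delta^{-2})$.
\end{lemma}

\begin{proof}
The children of a rough box $B$ with a given type and slope interval have interior-disjoint tiles inside a constant dilate of $B$. Each child yields $O(\Lambda)$ transitions. So the transitions of $B$ have total size $\tO(a_B/\tau_B)$.

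The $O(1)$ boxes of type $(1,2)$ contribute $\tO(1/\delta)$. Fix another type $(\ell,\theta)$, let $\tau$ be its budget, and let $a=\theta\ell^2$. Its rough boxes have $e(B)>\tau$, so by Lemma~\ref{lem:energy} there are $\tO(a/\tau^2)$ of them. There are also at most $O(1/(\theta a))$ of them. Up to logarithmic factors, they contribute at most
\[
\min\Bigl(\frac1{\theta\tau},\frac{a^2}{\tau^3}\Bigr)
\le\Bigl(\frac1{\theta\tau}\Bigr)^{3/5}\Bigl(\frac{\theta^2\ell^4}{\tau^3}\Bigr)^{2/5}
=\frac{\theta^{1/5}\ell^{8/5}}{\bigl(\delta\max(\ell,\theta)\bigr)^{9/5}}\le\delta^{-9/5}.
\]

We need to compute $\hat e(B)$ only for types with $a>\tau$. For a cell $Q$ of level $j$, the number $u_B(Q)$ is a combination of four segment scores with coefficients in $[-1,1]$. Lemma~\ref{lem:oracle} gives it within $O(\delta2^{-j}\ell\Lambda)$. Hence we get $e(B)$ within $O(\delta\ell\Lambda^2)\le\Lambda^3\tau$ in time $\tO(a^2/\tau^2)$. For all boxes of the type, this takes time $\tO(a/(\theta\tau^2))=\tO(\ell^2/\tau^2)\le\tO(\delta^{-2})$.

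Finally, fix the type $(\ell,\theta)$ of a rough box and the type of a child. For each of the $O(1/\theta)$ slope intervals, assign each point of $Z_\tau$ to the $O(1)$ boxes containing it. This takes time $\tO(1/(\theta\tau))$, which is $\tO(\delta^{-2})$ because $\theta\tau\ge\delta\theta\ell>\delta^2$.
\end{proof}

\subsection{Processing a transition}\label{sec:transition}

Fix a transition, with the notation of Definition~\ref{def:transition}.

\begin{lemma}\label{lem:linear}
There are functions $F,G:B'\to\R$ and a function $V$ with 1-Lipschitz derivative such that every $[\phi,\phi']$-arc $g$ from $z\in B'$ to $z'\in B'$, with kink measure $\mu$, satisfies
\begin{equation}\label{eq:linear}
\sigma(g)=F(z)+G(z')+\vartheta\int V\,d\mu\pm O(\Lambda^3\tau).
\end{equation}
After $\tO(R)$ preprocessing time, $F,G,V$, and $V'$ can be evaluated in time $\tO(1)$.
\end{lemma}

\begin{proof}
Let the top side of $B'$ be the graph of the affine function $T$. The region between $g$ and $T$ is convex, so by Lemma~\ref{lem:flat},
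\[
\sigma(g)=\sigma(T|_{[p,q]})+\int_p^q\bar w_{B'}\cdot(T-g)\,dx\pm O(\Lambda^3\tau).
\]
The first term is the difference of the scores of two initial parts of the top side, ending at $q$ and at $p$. Lemma~\ref{lem:oracle} gives each within $O(\Lambda\tau)$, because $\delta\ell'\le\tau$.

Divide the projection of $B'$ into $R$ equal intervals. The function $T-g$ is nonincreasing, so $\mathbf 1_{[p,q]}\cdot(T-g)$ has total variation $O(\theta'\ell')$. Replacing $\bar w_{B'}$ by its average on each interval therefore changes the integral by $O(\theta'\ell'^2/R)=O(\tau)$. Lemma~\ref{lem:oracle} gives these averages within $O(\delta\Lambda/(\theta'\ell'))$, which causes a further error of $O(\delta\ell'\Lambda)$. Let $\tilde w$ be the computed step function, truncated to $[-1,1]$, and let $V$ be a continuously differentiable piecewise quadratic function with $V''=-\tilde w$. Integrating by parts twice,
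\[
\int_p^q\tilde w\cdot(T-g)\,dx=\Bigl[V'\cdot(g-T)\Bigr]_p^q-V(q)(\phi'-T')+V(p)(\phi-T')+\vartheta\int V\,d\mu.
\]
Apart from the last one, each term depends only on $z$ or only on $z'$.
\end{proof}

By Taylor's theorem, a probability measure $\mu$ with mean $c$ satisfies
\begin{equation}\label{eq:taylor}
\Bigl|\int V\,d\mu-V(c)\Bigr|\le\tfrac12\Var(\mu).
\end{equation}

\begin{lemma}\label{lem:transition}
Let $Z=Z_\tau\cap B'$. Given $U:Z\to\R\cup\{-\infty\}$, one can compute in time $\tO(R)$ a function $U':Z\to\R\cup\{-\infty\}$ with two properties.
\begin{enumerate}
\item Each finite value $U'(z')$ comes with a $[\phi,\phi']$-arc $g$ from some $z\in Z$ to $z'$ that has at most two kinks and satisfies $U'(z')\le U(z)+\sigma(g)$.
\item Every reference arc $g$ from $z$ to $z'$ satisfies $U'(z')\ge U(z)+\sigma(g)-\tO(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (N2), $|Z|=\tO(R)$. Let $\tilde U=U+F$, and ignore the points $z$ with $U(z)=-\infty$. For each $z'$, we maximize $\tilde U(z)+\vartheta\int V\,d\mu$, within $O(\tau)$, over a family of arcs that includes all reference arcs ending at $z'$. We then add $G(z')$ and subtract $\Lambda^4\tau$. Both properties follow from \eqref{eq:linear}. Below, $p$ and $\alpha$ refer to $z$, while $q$ and $\alpha'$ refer to $z'$, as in \eqref{eq:mean}.

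\emph{Two kinks.} On $B'$, the value $\alpha$ ranges over an interval of length $O(\theta'\ell'/\vartheta)$. For every pair $x_1<x_2$ of multiples of $\eta$ in the projection of $B'$, cover this range by consecutive intervals $I$ of length $(x_2-x_1)/8$. The number of triples $(x_1,x_2,I)$ is
\[
O\Bigl(\frac{\ell'}\eta\sum_{k=1}^{O(\ell'/\eta)}\frac{\theta'\ell'}{\vartheta k\eta}\Bigr)=\tO\Bigl(\frac{\theta'\ell'^2}{\vartheta\eta^2}\Bigr)=\tO(R).
\]
Say that $z$ \emph{enters} a triple if $p\le x_1$ and $\alpha\in I$. Say that $z'$ \emph{leaves} it if $q\ge x_2$ and $I-\alpha'\subseteq[x_1,x_2]$. If both hold, then $\alpha-\alpha'\in[x_1,x_2]$. So there is an arc from $z$ to $z'$ whose kink measure is supported on $\{x_1,x_2\}$, and it has
\[
\int V\,d\mu=V(x_1)+\beta(\alpha-\alpha'-x_1),\qquad\text{where }\beta=\frac{V(x_2)-V(x_1)}{x_2-x_1}.
\]
Every reference arc with two kinks arises in this way, since the mean of its kink measure is at distance at least $(x_2-x_1)/8$ from both kinks.

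We use Fact~\ref{fact:envelope} twice. First, the items are the points $z$, with keys $p,\alpha$ and functions $\beta\mapsto\tilde U(z)+\vartheta\alpha\beta$. One query per triple finds the maximum $m$ over the points that enter it. Second, the items are the triples, with keys $x_2$, $\min I-x_1$, $\max I-x_2$ and functions $\alpha'\mapsto m+\vartheta\bigl(V(x_1)-\beta x_1-\beta\alpha'\bigr)$. One query per point $z'$ finds the maximum over the triples that it leaves.

\emph{One kink.} The kink is at $c=\alpha-\alpha'$. The arc exists exactly when $p\le c\le q$, that is, when $\alpha-p\ge\alpha'$ and $\alpha\le\alpha'+q$. For fixed $z'$, these are interval conditions on the keys $\alpha-p$ and $\alpha$ of $z$. So are the conditions $c\le p+2\eta$ and $c\ge q-2\eta$. There are three cases.

If $c\le p+2\eta$, replace $V(c)$ by $V(p)+V'(p)(c-p)$. The objective becomes an affine function of $\alpha'$ determined by $z$, so Fact~\ref{fact:envelope} applies.

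If $c\ge q-2\eta$, replace $V(c)$ by $V(q)+V'(q)(c-q)$. It now suffices to query the functions $\beta\mapsto\tilde U(z)+\vartheta\alpha\beta$ at $\beta=V'(q)$.

Otherwise, let $x_1$ be the multiple of $\eta$ in $(c-2\eta,c-\eta]$, and let $x_2=x_1+3\eta$. The arc from $z$ to $z'$ with kinks $x_1,x_2$ is a reference arc, and we have already considered it.

In all three cases, Taylor's theorem bounds the error by $O(\vartheta\eta^2)=O(\tau)$.
\end{proof}

\subsection{Existence of a heavy reference tour}\label{sec:existence}

\begin{lemma}\label{lem:existence}
Let $K\subseteq[0,1]^2$ be a convex polygon anchored at $z_0$, and let $\gamma=\OPT-w(K)$. Then either $\OPT\le2\gamma+\tO(\delta)$, or some reference tour from $z_0$ with total budget $O(\delta\Lambda)$ bounds a polygon of weight at least $\OPT-5\gamma-\tO(\delta)$.
\end{lemma}

\begin{proof}
The anchor is extreme in one of the four diagonal directions. In each of the other three, take an extreme point of $K\cap Z_{2\delta}$ and remove the part of $K$ beyond it. By (N1), this removes area at most $6\delta$. The boundary is now a tour with one arc, of length at most 1, in each frame. Its points $z_0,\dots,z_3$ will not change. They lie in $[0,1]^2$, and the diagonal lines through them support the tour, so all later tours stay inside $[-1,2]^2$.

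We use the following operation. Let $g$ be a $[\phi,\phi']$-arc with endpoints in $Z_\tau$, and let $\phi<\psi<\phi'$. Among the points of $Z_\tau$ in the convex hull of $g$, let $\zeta$ minimize $y-\psi x$, and let $L$ be the line of slope $\psi$ through $\zeta$. To \emph{cut $g$ at slope $\psi$ with budget $\tau$} is to replace it by $\max(g,L)$. The endpoints are on or above $L$, so they are unchanged. The point $\zeta$ splits the result into a $[\phi,\psi]$-arc and a $[\psi,\phi']$-arc. The removed region is convex and avoids $Z_\tau$, so the weight changes by at most $\tau$.

\medskip\noindent\textbf{Step 1: subdividing.}
We assign to each arc a box with the same slope interval, whose tile contains the left endpoint of the arc and whose parameter $\ell$ is at least the length of the arc. The arc then lies in $[0,2]^2$ in local coordinates. The four initial arcs get boxes of type $(1,2)$, which are rough.

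To process an arc with a rough box $B$, cut it at the midpoint of its slope interval with budget $\tau_B$. Assign to each part a child $B'$ of $B$, taking the smallest $\ell'\ge\lambda_B$ that is at least the length of the part. If $B'$ is terminal, the part becomes a \emph{leaf} with budget $\tau_B$. Otherwise, process it recursively. Its endpoints lie in $Z_{\tau_{B'}}$, since $\tau_{B'}\le\tau_B$.

A processed arc other than an initial one has length greater than half the parameter $\ell$ of its box. At each depth of the recursion, the lengths of the arcs sum to at most 4 and the widths of their slope intervals sum to at most 8. Hence the budgets of the arcs processed at that depth sum to $O(\delta)$. The depth is $O(\Lambda)$, since rough boxes have $\theta>\delta$. So the cuts lose weight $O(\delta\Lambda)$, and the budgets of all leaves sum to $O(\delta\Lambda)$. From now on, a loss of $\tO(\tau)$ in each leaf of budget $\tau$ is a total loss of $\tO(\delta)$.

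\medskip\noindent\textbf{Step 2: reducing the number of kinks.}
Consider a leaf with budget $\tau$, box $B'$ of type $(\ell',\theta')$, and slope interval $[\phi_0,\phi_1]$. The probability measures that are supported on its kinks and have the same mean as its kink measure form a polytope. The vertices of this polytope have at most two atoms. Replace the kink measure by a vertex that maximizes $\int V\,d\mu$. By \eqref{eq:linear}, the loss is $\tO(\tau)$.

To \emph{collapse} an arc of width $\vartheta$ is to replace its kink measure $\mu$ by a single atom at the mean. By \eqref{eq:linear} and \eqref{eq:taylor}, this loses at most $\vartheta\Var(\mu)/2+\tO(\tau)$.

Suppose that two kinks remain, and let $m$ be the smaller mass. If $m\,a_{B'}\le\tau$, collapse the arc; this is affordable because $\Var(\mu)\le m\ell'^2$. Suppose instead that $m\,a_{B'}>\tau$ and $m<1/4$. We treat the case where the left kink has mass $m$; the other is symmetric. The slopes of the arc are among $\phi_0$, $\phi_0+m\theta'$, and $\phi_1$. Choose $k$ with $2m<2^{-k}\le4m$, and cut at $\psi=\phi_0+2^{-k}\theta'$ with budget $\tau$. Both new slope intervals are allowed in Definition~\ref{def:transition}. The right part uses only the slopes $\psi$ and $\phi_1$, so it has one kink. The left part has either one kink, or two kinks of masses $2^km\in[\frac14,\frac12)$ and $1-2^km$.

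Every arc now belongs to a transition, and each leaf has produced at most two arcs. Finally, collapse each arc that has two kinks at distance less than $100\eta$, where $\eta$ is the spacing of its transition. This loses $\tO(\tau)$ per arc. The resulting polygon $P$ satisfies
\begin{equation}\label{eq:nearopt}
w(P)\ge\OPT-\gamma-\tO(\delta).
\end{equation}
Its arcs with one kink are reference arcs. Call the others \emph{long}.

\medskip\noindent\textbf{Step 3: moving the kinks to the grid.}
Let $g$ be a long arc, and use the notation of its transition. Its kinks $\xi_1<\xi_2$ have masses at least $1/4$, and $r=\xi_2-\xi_1$ satisfies $100\eta\le r\le\ell'$. Let $L$ be the affine function that equals $g$ on $[\xi_1,\xi_2]$. Its slope differs from both $\phi$ and $\phi'$ by at least $\vartheta/4$. The polygon $P$ lies above $L$, and above the lines of slopes $\phi$ and $\phi'$ through the respective endpoints of $g$. Hence
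\begin{equation}\label{eq:wedge}
y-L(x)\ge\frac\vartheta4\max(\xi_1-x,\ 0,\ x-\xi_2)\qquad\text{for all }(x,y)\in P.
\end{equation}

Round $\xi_1$ up and $\xi_2$ down to multiples $x_1,x_2$ of $\eta$. Let $g^-$ be the arc with the same endpoints as $g$ and with kinks $x_1,x_2$. Its masses are at least $\frac14-\frac1{100}$, so it is a reference arc. On $[x_1,x_2]$ we have $g^-=L-\Delta$, where $\Delta$ is affine and $0\le\Delta(x_1),\Delta(x_2)\le\vartheta\eta$. In particular, $|\Delta'|\le\vartheta/98$. Outside $[x_1,x_2]$, the area between $g$ and $g^-$ is $O(\vartheta\eta^2)=O(\tau)$. Define
\[
\Gamma_g=\int_{x_1}^{x_2}\bar w_{B'}(x)\Delta(x)\,dx.
\]
Let $P^-$ be obtained from $P$ by replacing every long arc $g$ by $g^-$. It is bounded by a reference tour of total budget $O(\delta\Lambda)$. Lemma~\ref{lem:flat}, applied to the trapezoids between $L-\Delta$ and $L$, gives
\begin{equation}\label{eq:outward}
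w(P^-)=w(P)+\sum_g\Gamma_g\pm\tO(\delta).
\end{equation}

To bound the sum from below, we move the same edges in the opposite direction. This needs room inside $P$. Call $g$ \emph{cramped} if the height $t(x)$ of the vertical section of $P$, in the frame of $g$, is less than $\vartheta r/8$ for all $x\in[\xi_1,\xi_2]$.

\medskip\noindent\textbf{Case 1: no long arc is cramped.}
For a long arc $g$, let $C_g$ be the part of $P$ strictly below the line $L+\Delta$. Let $D_g$ be the trapezoid between $L$ and $L+\Delta$ over $[x_1,x_2]$. It lies in $B'$, so $w(D_g)=\Gamma_g\pm\tO(\tau)$ by Lemma~\ref{lem:flat}.

We claim that $C_g$ and $D_g$ differ in area $O(\tau)$. By \eqref{eq:wedge} and the bounds on $\Delta$, the set $C_g$ lies over $[\xi_1-5\eta,\xi_2+5\eta]$, where $\Delta\le2\vartheta\eta$. So $C_g\setminus D_g$ has area $O(\vartheta\eta^2)$. Conversely, $t$ is concave and nonnegative on $[\xi_1,\xi_2]$ and reaches $\vartheta r/8$ there. Thus $t(x)\ge\frac\vartheta8\min(x-\xi_1,\xi_2-x)$. This is at least $\vartheta\eta$ except within $8\eta$ of $\xi_1$ or $\xi_2$. So $D_g\setminus C_g$ also has area $O(\vartheta\eta^2)$, as claimed.

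Fix a frame, and remove from $P$ the sets $C_g$ of all long arcs of this frame. What remains is an intersection of $P$ with half-planes, so its weight is at most $\OPT$. The trapezoids $D_g$ of one frame have disjoint interiors. Therefore
\[
w(P)-\sum_{g\text{ in the frame}}\Gamma_g\le\OPT+\tO(\delta).
\]
By \eqref{eq:nearopt}, the sum for each of the four frames is at least $-\gamma-\tO(\delta)$. Now \eqref{eq:nearopt} and \eqref{eq:outward} give $w(P^-)\ge\OPT-5\gamma-\tO(\delta)$.

\medskip\noindent\textbf{Case 2: some long arc $g$ is cramped.}
The height of the upper boundary of $P$ over $L$ is concave and lies in $[0,\vartheta r/8]$ on $[\xi_1,\xi_2]$. At horizontal distance $s$ from this interval it is therefore at most $\vartheta(r+s)/8$. By \eqref{eq:wedge}, it is at least $\vartheta s/4$. So $s\le r$, and
\[
P\subseteq\{(x,y):\ \xi_1-r\le x\le\xi_2+r,\quad 0\le y-L(x)\le\vartheta r/4\}.
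\]
Let $P_2$ be the image of $P$ under the affine map $(x,y)\mapsto(x,2y-L(x))$. In the local coordinates of $B'$, the arc $g$ lies in $[0,2]^2$ and $L$ has slope in $[0,1]$. Hence $P$ and $P_2$ lie in $[-1,3]\times[-1,\frac72]$, which is inside $B'$. The vertical sections of $P_2$ are twice as long as those of $P$, so Lemma~\ref{lem:flat} gives $w(P_2)=2w(P)\pm\tO(\tau)$. Since $w(P_2)\le\OPT$ and $\tau\le2\delta$, inequality \eqref{eq:nearopt} yields $\OPT\le2\gamma+\tO(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
The time bounds follow from Lemmas~\ref{lem:oracle}, \ref{lem:size}, and~\ref{lem:transition}. A transition that writes to slope $\phi$ starts at a smaller slope, so each value is final before it is read. By the first part of Lemma~\ref{lem:transition}, tracing back a finite value $U_4(-1,z_0)$ produces a tour, and by \eqref{eq:green} its polygon has weight at least that value. Thus $v\le w(P)$.

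By the second part of Lemma~\ref{lem:transition} and induction along the tour, $v$ is at least the weight enclosed by any reference tour from $z_0$, minus $\tO(1)$ times its total budget. Also $v\ge0$. Each of the two alternatives in Lemma~\ref{lem:existence} therefore gives $\OPT-v\le5\gamma+\tO(\delta)$.
\end{proof}

\section{Distance Approximation to the Nearest Convex Image}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for $\eps\in(C/n,1/4)$, convexity has a uniform $\eps$-additive distance approximation algorithm with sample complexity $O(\eps^{-2})$ and running time $\tO(\eps^{-14/5})$. Moreover, with probability at least $2/3$, the algorithm is correct and stops within time $\tO(\eps^{-2}+d_M\,\eps^{-14/5})$.
\end{theorem}

Identify the pixels with the cells of the $n\times n$ grid on $[0,1]^2$. A uniform point in a uniform pixel is a uniform point of the square. Let $f$ be $+1$ on black pixels, $-1$ on white pixels, and 0 outside the square. Let $b$ be the black area. The area misclassified by a set $K$ is $\err(K)=b-f(K)$.

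Let $\eps_0$ be the largest power of 2 not exceeding $c\eps$, for a small constant $c$. The constants in the terms $O(\eps_0)$ below do not depend on $c$, and we choose $c$ so that all these terms are at most $\eps/2$. We then choose $C$ so that $1/n\le\eps_0$.

For a convex set $K$, let $M_K$ be the image whose black pixels are those with centers in $K$. This image is convex, and every convex image equals $M_K$ for a polygon $K\subseteq[0,1]^2$. The boundary of $K$ meets $O(n)$ pixels, so
\begin{equation}\label{eq:pixels}
\dis(M,M_K)=\err(K)\pm O(\eps_0).
\end{equation}

\begin{algo}[Distance approximation to convexity]\label{alg:main}\leavevmode
\begin{enumerate}
\item Draw $s=\Theta(\eps_0^{-2})$ uniform points. On each cell of the grid of side $\eps_0$, let $\hat f$ be the sum of $f$ over the sample points in the cell, divided by $s\eps_0^2$. Let $\hat b$ be the fraction of black sample points.
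\item Let $w=\hat f/H$, where $H=\Theta(\log\frac1{\eps_0})$. Choose a power of two $\delta=\eps_0/\log^{\Theta(1)}\frac1{\eps_0}$ for which the term $\tO(\delta)$ in Theorem~\ref{thm:anchor} is at most $\eps_0/H$. Preprocess $w$. Abort if $|w|>1$ somewhere or a transition has more points than (N2) allows.
\item Draw $m=5/\eps_0$ new uniform points. Let $z^{(1)},z^{(2)},\dots$ be the black ones, in increasing order of $x+y$.
\item Set $\hat d=\hat b$, $\hat P=\emptyset$, and $k=1$. While $z^{(k)}$ exists and $k\le100m(\hat d+\eps)+1$:
\begin{enumerate}
\item Run $\Sweep(z^{(k)})$ to get $P$ and $v$.
\item If $\hat b-Hv<\hat d$, set $\hat d=\hat b-Hv$ and $\hat P=P$.
\item Increment $k$.
\end{enumerate}
\item Return $\hat d$, truncated to $[0,1/2]$, and $\hat P$.
\end{enumerate}
\end{algo}

\subsection{Error analysis}

\begin{lemma}\label{lem:sample}
With probability at least $0.98$, we have $|\hat f|\le H$, $|\hat b-b|=O(\eps_0)$, and $|\hat f(K)-f(K)|=O(\eps_0)$ for all convex sets $K$.
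\end{lemma}

\begin{proof}
Each cell receives $O(1)$ sample points in expectation. By the Chernoff bound and a union bound, $|\hat f|\le H$ with probability at least $0.99$.

It suffices to consider compact convex $K\subseteq[0,1]^2$. Let $\pi_K$ be the indicator of $K$ averaged over each cell. Then $\hat f(K)$ is the empirical mean of $f\pi_K$. Averaging over cells preserves order and does not increase $L^2$ norms, so it maps a bracket into a bracket of no larger size. So does multiplication by a fixed $\pm1$-valued function. By Fact~\ref{fact:entropy} and Markov's inequality, with probability at least $0.99$ we have $|\hat f(K)-\int f\pi_K|\le\eps_0$ for all $K$.

The function $\pi_K$ differs from the indicator of $K$ only on $O(1/\eps_0)$ cells, so $\int f\pi_K=f(K)\pm O(\eps_0)$. Taking $K=[0,1]^2$ gives the bound on $\hat b$.
\end{proof}

Fix a polygon $K^*\subseteq[0,1]^2$ for which $M_{K^*}$ is a nearest convex image. By \eqref{eq:pixels}, $\err(K^*)\le d_M+O(\eps_0)$. The next lemma shows that a good anchor appears early in the list.

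\begin{lemma}\label{lem:anchor}
Suppose that the black area in $K^*$ exceeds $\eps_0$. With probability at least $0.98$, there are an index $k^*\le100m\cdot\err(K^*)+1$ and a convex polygon $K\subseteq K^*$, anchored at $z^{(k^*)}$, with $\err(K)\le\err(K^*)+\eps_0$.
\end{lemma}

\begin{proof}
Choose $t$ so that the black part of $K^*\cap\{x+y\le t\}$ has area $\eps_0$. One of the $m$ points lands in this part with probability at least $1-e^{-5}>0.99$. In that case, let $z^{(k^*)}$ be the first point of the list that lies in $K^*$. Obtain $K$ from $K^*$ by removing the points where $x+y$ is smaller than at $z^{(k^*)}$. This removes black area at most $\eps_0$, so $\err(K)\le\err(K^*)+\eps_0$.

All earlier points of the list are black and outside $K^*$. The expected number of such sample points is at most $m\cdot\err(K^*)$. Markov's inequality gives the bound on $k^*$ with probability at least $0.99$.
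\end{proof}

\subsection{Wrapping up: proof of Theorem~\ref{thm:main} and corollaries}

\subparagraph{Analysis of Algorithm~\ref{alg:main}.}
The events of Theorem~\ref{thm:anchor} and Lemmas~\ref{lem:sample} and~\ref{lem:anchor} hold together with probability at least $0.95$. Assume that they do. Every call of \Sweep\ satisfies $Hv\le\hat f(P)$. By Lemma~\ref{lem:sample} and \eqref{eq:pixels}, at all times
\begin{equation}\label{eq:lower}
\hat d\ \ge\ \hat b-\hat f(\hat P)\ \ge\ \dis(M,M_{\hat P})-O(\eps_0)\ \ge\ d_M-O(\eps_0).
\end{equation}

If the black area in $K^*$ is at most $\eps_0$, then $b\le\err(K^*)+\eps_0$. In this case $\hat d\le d_M+O(\eps_0)$ from the start.

Otherwise, take $k^*$ and $K$ from Lemma~\ref{lem:anchor}. By \eqref{eq:lower}, we always have $\hat d+\eps\ge\err(K^*)$, so the loop reaches $k^*$. Lemma~\ref{lem:sample} and \eqref{eq:pixels} give
\[
b-d_M-O(\eps_0)\ \le\ H\cdot w(K)\ \le\ H\cdot\OPT\ \le\ b-d_M+O(\eps_0).
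\]
By Theorem~\ref{thm:anchor}, call number $k^*$ returns $v$ with $Hv\ge b-d_M-O(\eps_0)$. From then on, $\hat d\le d_M+O(\eps_0)$. In both cases, the output is within $\eps$ of $d_M$.

\subparagraph{Sample and time complexity.}
The algorithm reads $s+m=O(\eps^{-2})$ pixels. Steps 1--3 take time $\tO(\eps^{-2})$. There are at most $m=O(1/\eps)$ calls of \Sweep, each taking time $\tO(\eps^{-9/5})$. On the events above, the bound on $k^*$ and the upper bound on $\hat d$ limit the number of calls to $100m(d_M+2\eps)+1=O(1+d_M/\eps)$. This proves Theorem~\ref{thm:main}. \qed

\begin{corollary}
Let $0<\eps_1<\eps_2<1/2$ and $\eps=(\eps_2-\eps_1)/3>C/n$. Convexity has a uniform $(\eps_1,\eps_2)$-tolerant tester with sample complexity $O(\eps^{-2})$ and running time $\tO(\eps^{-2}+\eps_1\,\eps^{-14/5})$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} for the time that Theorem~\ref{thm:main} allows when $d_M=\eps_1$. Accept if and only if it finishes and outputs $\hat d\le\eps_1+\eps$.
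\end{proof}

\begin{corollary}
For $\eps\in(C/n,1/4)$, convex images can be learned properly and agnostically under the uniform distribution from $O(\eps^{-2})$ samples in time $\tO(\eps^{-14/5})$. For every $\eps\in(0,1/4)$, the same bounds hold for convex sets and any distribution on $[0,1]^2\times\{0,1\}$ whose first marginal is uniform. In both settings, if the optimal error is $d$, then with probability at least $2/3$ the learner succeeds within time $\tO(\eps^{-2}+d\,\eps^{-14/5})$.
\end{corollary}

\begin{proof}
For images, \eqref{eq:lower} and the upper bound on $\hat d$ give $\dis(M,M_{\hat P})\le d_M+\eps$, so the polygon $\hat P$ describes a suitable hypothesis.

For a distribution, write the labels as $\pm1$, let $f$ be the conditional mean of the label, and use the observed labels to form $\hat f$. Read the black area of a set as the probability of a positive example in it. Then $\err(K)=b-f(K)$ is the error of $K$. Let $d=\inf_K\err(K)$ take the place of $d_M$, and let $K^*$ be a polygon with error at most $d+\eps_0$. Lemma~\ref{lem:sample} holds with brackets taken on the space of labeled examples, and \eqref{eq:pixels} is not needed. The rest of the analysis is unchanged.
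\end{proof}

\end{document}
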